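\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[The minimax exponent under coarsening at random]{Circular data censored on many arcs and coarsening at random: the minimax exponent depends on the positivity constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of a distribution when each value is either seen exactly, with probability at least $\sigma_0$, or replaced by a set that contains it. The mechanism is unknown and is only assumed to coarsen at random. We show that $\sigma_0$ enters the exponent of the optimal rate. With $K$ censoring cells, the minimax error for the probability of an arc of the circle is $n^{-1/2}+(K/n)^{\gamma_*}$, up to a factor $n^{o(1)}$. Here $\gamma_*=1$ if $\sigma_0\ge1/2$, and otherwise $\gamma_*\in(1/2,1)$ solves
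\[
\sup_{u>0}\frac{\sinh((2\gamma_*-1)u)}{\cosh u}=\sqrt{\frac{\sigma_0}{1-\sigma_0}}.
\]
The same exponent governs mechanisms with infinitely many cells, non-monotone missing data, and the effect of outliers. The nonparametric maximum likelihood estimator attains all these rates without tuning. Inside the root-$n$ region it is efficient and obeys Wilks' theorem.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Times of day, headings and orientations are naturally represented as points of a circle, and they are often recorded incompletely. An instrument may be switched off for several periods of the day, or several obstacles may each mask a range of directions. The statistician then learns the exact value for some individuals, and only a set containing it for the others.

On the real line, the standard estimator for such data is the nonparametric maximum likelihood estimator (NPMLE) of Kaplan \& Meier (1958) and Turnbull (1976). Its asymptotic normality has been obtained scheme by scheme: by Gu \& Zhang (1993) for double censoring, and by Huang (1999) and Yu, Wong \& Li (2001) for mixtures of exact and interval-censored values. Van der Vaart (1994) and van der Laan (1996) treat more general incomplete data under empirical process and regularity conditions. The common framework for censoring schemes is coarsening at random (Heitjan \& Rubin (1991), Gill, van der Laan \& Robins (1997)).

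On the circle, censoring by one random arc was introduced by Jammalamadaka \& Mangalam (2009), following their middle censoring model (Jammalamadaka \& Mangalam (2003); see also Jammalamadaka \& Iyer (2004)). Density estimation in this model was studied by Conanec (2025) and by Conanec, Lacour \& Pham Ngoc (2025), whose paper is our starting point. They assume that every point is observable with probability at least $\sigma_0>0$. They prove that censoring then leaves the minimax rate unchanged, so that $\sigma_0$ appears only in the constants.

We ask how far this conclusion extends when there are many censoring sets, each reported only if it hides the observation. Some restriction is needed: Robins \& Ritov (1997) showed that positivity alone does not allow uniformly consistent estimation. The closest quantitative result we know is due to Zeng, Balakrishnan, Han \& Kennedy (2024). Their problem, a treatment effect with a discrete covariate, amounts to censoring on $K$ fixed disjoint cells. They find the rate $n^{-1/2}+K/n$ up to a logarithm, whatever the fixed positivity constant.

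When the censoring sets of different individuals can overlap, the answer is different. We prove that the rate is
\[
n^{-1/2}+(K/n)^{\gamma_*(\sigma_0)}
\]
up to $n^{o(1)}$, with an explicit exponent that equals $1$ for $\sigma_0\ge1/2$ and decreases continuously to $1/2$ as $\sigma_0\to0$. The reason is that an ambiguity located in a region of small mass $\delta$ can travel along a chain of overlapping sets. If less than half of the data is seen exactly, it can grow at every step, and it reaches the size $\delta^{\gamma_*}$. The matching upper bound is attained by the NPMLE, on any sample space. It rests on a nonasymptotic linearization of that estimator and on the range of $p$ for which the information operator is invertible on $\mathbb L^p$. As a by-product, the NPMLE is efficient for every $\sigma_0>0$ as soon as the mean number of cells is finite, with no smoothness or separation condition.

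Several tools are borrowed. The constant that defines $\gamma_*$ appears in the study of the numerical index of $\mathbb L^p$ (Mart\'in, Mer\'i \& Popov (2011)). Our chain is modelled on radial eigenfunctions of the random walk on a tree, whose $\mathbb L^p$ spectrum depends on $p$ (Fig\`a-Talamanca \& Picardello (1983)). The lower bound uses moment matching as in Lepski, Nemirovski \& Spokoiny (1999) and Zeng et al.\ (2024). Lemma~\ref{lem:hell} adapts the monotonicity argument used for complementarity problems (Kojima, Mizuno \& Yoshise (1989)).

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lower} defines the exponent and states the lower bound. The estimator and its properties are given in Section~\ref{sec:results}. Section~\ref{sec:examples} discusses examples, and Section~\ref{sec:proofs} contains the proofs.

\section{Definition of the model}\label{sec:model}

\subsection{Censoring on several arcs}\label{sec:cells}

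Let $X$ have law $F$ on the circle $\mathbb S^1$. Independently of $X$, draw a random finite or countable family of disjoint subsets of $\mathbb S^1$, called cells. If $X$ lies in no cell, we observe $X$. Otherwise we observe the cell that contains it. The other cells are not reported. A family made of a single arc gives the scheme of Jammalamadaka \& Mangalam (2009).

The law of the observation depends on the family only through its mean measure $G$, where $G(\mathcal B)$ is the expected number of cells that belong to a collection $\mathcal B$ of sets. This suggests the following general definition.

\subsection{The coarsening model}

Let $\X$ be a standard Borel space. Let $\Cc$ be a standard Borel space whose elements are nonempty subsets of $\X$, such that $\{(x,c):x\in c\}$ is measurable. A \emph{mechanism} is a $\sigma$-finite measure $G$ on $\Cc$ such that
\[
\sigma(x):=1-G(c\ni x)\ge0\qquad\text{for all }x\in\X,
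\]
where $G(c\ni x)$ stands for $G(\{c:x\in c\})$. Given $X=x$, we observe $Z=x$ with probability $\sigma(x)$. Otherwise we observe a set $Z=c$, distributed according to $\one_{\{x\in c\}}G(\mathrm dc)$. This is coarsening at random: the chance of reporting $c$ is the same for all $x\in c$. With $\tau(c)=F(c)$, the law $P$ of $Z$ on the disjoint union $\Zz=\X\sqcup\Cc$ is
\[
P=\sigma F\ \text{ on }\X,\qquad P=\tau G\ \text{ on }\Cc .
\]
We observe independent copies $Z_1,\dots,Z_n$, with empirical measure $P_n$. Both $F$ and $G$ are unknown. Throughout we keep the assumption of Conanec, Lacour \& Pham Ngoc (2025).

\medskip\noindent\textit{Assumption} (A): for some $\sigma_0\in(0,1)$, we have $\sigma(x)\ge\sigma_0$ for every $x\in\X$.
\medskip

In Section~\ref{sec:cells}, $G(\Cc)$ is the mean number of cells. In general, $G(\Cc)\le K$ if at most $K$ different sets can be reported. We write $\mu g$ for $\int g\dd\mu$.

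\section{Lower bound}\label{sec:lower}

For $\gamma\ge1/2$ and $0<\theta<1/2$, put
\[
b(\gamma,\theta)=\theta^{1-\gamma}(1-\theta)^{\gamma}-\theta^{\gamma}(1-\theta)^{1-\gamma}.
\]
The substitution $e^{2u}=(1-\theta)/\theta$ gives
\begin{equation}\label{eq:M}
M(\gamma):=\sup_{0<\theta<1/2}b(\gamma,\theta)=\sup_{u>0}\frac{\sinh((2\gamma-1)u)}{\cosh u}.
\end{equation}
On $[1/2,1]$ the function $M$ is convex, continuous and strictly increasing from $0$ to $1$. It is infinite for $\gamma>1$. Set $b_0=\sqrt{\sigma_0/(1-\sigma_0)}$ and
\begin{equation}\label{eq:gamma}
\gamma_*=\gamma_*(\sigma_0)=\begin{cases}M^{-1}(b_0)&\text{if }\sigma_0<1/2,\\ 1&\text{if }\sigma_0\ge1/2.\end{cases}
\end{equation}

Take $\X=\mathbb S^1$, let $\Cc$ consist of the unions of at most four arcs, and fix an arc $A$ of length in $(0,2\pi)$. For fixed $\sigma_0$, $a\in(0,1]$ and $L>0$, we consider three problems. Assumption (A) is imposed in each.
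\begin{itemize}
\item[(P1)] \emph{Small cells.} $\Pp(Z\in\Cc,\ \tau(Z)\le t)\le Lt^a$ for all $t>0$.
\item[(P2)] \emph{Many cells.} $G(\Cc)\le K=n^{1-a}$.
\item[(P3)] \emph{Few cells, with outliers.} $G(\Cc)\le(\log n)^2$, and the sample is drawn from $(1-n^{-a})P+n^{-a}\Xi$, where $\Xi$ is an arbitrary law on $\Zz$.
\end{itemize}
In each problem, let $\mathcal R_n=\inf_{\hat\vartheta}\sup\E|\hat\vartheta-F(A)|$, where the infimum runs over all estimators and the supremum over all admissible laws.

\begin{theorem}\label{thm:lower}
In each of {\rm(P1)}, {\rm(P2)} and {\rm(P3)},
\[
\mathcal R_n\ge n^{-\min(1/2,\;a\gamma_*)-o(1)}.
\]
This remains true if the supremum is restricted to laws $F$ with a density and to the independent families of cells of Section~\ref{sec:cells}.
\end{theorem}

Section~\ref{sec:prooflower} gives the proof.

It matters that a cell is reported only when it hides $X$. Suppose that the whole family were recorded for every individual, as the window is in Conanec, Lacour \& Pham Ngoc (2025). Then their empirical estimator $\hat\sigma$ would be available, and weighting the uncensored values by $1/\max(\hat\sigma,\sigma_0)$ would estimate $F(A)$ at rate $n^{-1/2}$ in (P1) and (P2). So when $a\gamma_*<1/2$, recording the windows improves the rate by a power of $n$.

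\section{Estimator and results}\label{sec:results}

\subsection{Estimator procedure}

For a measure $H$ on $\X$ and $z\in\Zz$, let $H(z)$ be the mass of the point or set $z$. The estimator $\hat F$ is any measurable choice of a maximizer of
\[
H\longmapsto\prod_iH(Z_i)
\]
among the probability measures carried by a set $S_n$. We allow two choices.
\begin{itemize}
\item[(S1)] $\Cc$ is arbitrary. The set $S_n$ consists of the uncensored values and of one point $\xi(c)\in c$ for each reported set $c$, where $\xi$ is a fixed measurable rule.
\item[(S2)] $S_n=\X$, and $\Cc$ has finite Vapnik--Chervonenkis dimension $V$.
\end{itemize}
Choice (S2) is the unrestricted NPMLE, and it applies to unions of a bounded number of arcs. A maximizer always exists, because the likelihood depends on finitely many masses. The estimator uses none of $\sigma_0$, $a$, $L$ or $G$.

\subsection{Upper bound}

For a function $h$ on $\X$, put
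\[
k_h(c)=\frac{F(h\one_c)}{\tau(c)},\qquad \I h(x)=\sigma(x)h(x)+\int_{c\ni x}k_h(c)\,G(\mathrm dc),
\]
with $k_h(c)=0$ if $\tau(c)=0$. Thus $\I h(X)=\E[\E[h(X)\mid Z]\mid X]$ is the information operator. It is a contraction of every $\mathbb L^p(F)$, whose norm we denote by $\|\cdot\|_p$. The exponent $\gamma_*$ enters the upper bound through the next lemma.

\begin{lemma}\label{lem:Lp}
Suppose {\rm(A)}. Let $1/2\le\gamma<\gamma_*$ and $p=1/(1-\gamma)$. Then $\I$ is invertible on $\mathbb L^p(F)$, and the norm of its inverse is at most
\[
B_\gamma=\frac1{2\sigma_0(\gamma_*-\gamma)}.
\]
\end{lemma}

It is proved in Section~\ref{sec:proofLp}. For bounded $\phi$, define
\[
\psi_\phi(Z)=\E[(\I^{-1}\phi)(X)\mid Z]-F\phi .
\]
This function is a score for $F$ and satisfies $\E[\psi_\phi(Z)\mid X]=\phi(X)-F\phi$. It is therefore the efficient influence function of $F\phi$, whether or not $G$ is known (van der Vaart (1998), Section 25.5).

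To cover (P3), we allow $n'\ge0$ arbitrary fixed elements of $\Zz$ to be added to the sample before $\hat F$ is computed. The measure $P_n$ still refers to the $n$ genuine observations. Put
\[
\ell=\frac{\log n}{n},\qquad
\epsilon_n=\ell+\E\Big[\one_{\{Z\in\Cc\}}\min\Big(1,\frac{\ell}{\tau(Z)}\Big)\Big]+\frac{n'}n .
\]

\begin{theorem}\label{thm:upper}
Suppose {\rm(A)}, and either {\rm(S1)} or {\rm(S2)}. For all $n\ge3$, all $\gamma\in[1/2,\gamma_*)$ and all measurable $\phi$ with $|\phi|\le1$,
\[
\Big(\E\big(\hat F\phi-F\phi-P_n\psi_\phi\big)^2\Big)^{1/2}\le\frac{C}{\gamma_*-\gamma}\,\epsilon_n^{\gamma}.
\]
The constant $C$ depends only on $\sigma_0$, and also on $V$ under {\rm(S2)}.
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives the main result.

\begin{theorem}\label{thm:main}
In each of {\rm(P1)}, {\rm(P2)} and {\rm(P3)},
\[
\mathcal R_n=n^{-\min(1/2,\;a\gamma_*(\sigma_0))+o(1)},
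\]
and the NPMLE attains this rate for all $a$, $L$ and $\sigma_0$ simultaneously. Moreover, as $\varepsilon\to0$,
\begin{equation}\label{eq:modulus}
\sup\big\{\|F-F'\|_{\rm TV}:\ \|P-P'\|_{\rm TV}\le\varepsilon\big\}=\varepsilon^{\gamma_*(\sigma_0)+o(1)},
\end{equation}
where $P$ and $P'$ arise from pairs $(F,G)$ and $(F',G')$ that satisfy {\rm(A)}.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofupper}. By \eqref{eq:modulus}, misrecording a fraction $\varepsilon$ of the data can move the identified distribution by much more than $\varepsilon$ when $\sigma_0<1/2$. We do not determine the factors $n^{o(1)}$. In particular, we do not decide whether the exact rate $n^{-1/2}$ is attainable when $a\gamma_*=1/2$.

\subsection{Efficiency and confidence intervals}

Inside the root-$n$ region, the usual likelihood theory holds.

\begin{corollary}\label{cor:eff}
Fix $(F,G)$ on any space $\X$, and take $n'=0$. Suppose {\rm(A)}, either {\rm(S1)} or {\rm(S2)}, and the inequality in {\rm(P1)} with $a\gamma_*>1/2$. The last condition holds for every $\sigma_0$ if $G(\Cc)<\infty$.
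\begin{enumerate}
\item For every bounded $\phi$, $\sqrt n(\hat F\phi-F\phi)=\sqrt nP_n\psi_\phi+o_{\Pp}(1)$. Thus $\hat F\phi$ is efficient.
\item If $\X$ is $\mathbb S^1=[0,2\pi)$ or $\mathbb R$, the distribution function of $\sqrt n(\hat F-F)$ converges weakly, in the uniform norm, to the efficient Gaussian process.
\item If $A$ is measurable and $0<F(A)<1$, then, for $H$ ranging over probability measures on $S_n$,
\[
2\log\frac{\max_H\prod_iH(Z_i)}{\max_{H:\,H(A)=F(A)}\prod_iH(Z_i)}\ \xrightarrow{\ d\ }\ \chi^2_1 .
\]
\item Let $\X=\mathbb S^1$ and let $F$ have a square integrable density $f$. Let $f_m$ be its projection on the first $D_m=2m+1$ trigonometric basis functions $\varphi_j$, and let $\hat f_m=\sum_{j<D_m}(\hat F\varphi_j)\varphi_j$. Then, with $C$ independent of $m$ and $n$,
\[
\E\int(\hat f_m-f)^2\dd x\le\int(f_m-f)^2\dd x+C\frac{D_m}n .
\]
\end{enumerate}
\end{corollary}

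See Section~\ref{sec:proofcor} for the proof. For $D_m\asymp n^{1/(2\beta+1)}$, part (4) gives the Sobolev rate $n^{-2\beta/(2\beta+1)}$ of Conanec, Lacour \& Pham Ngoc (2025), for all these mechanisms.

\section{Examples}\label{sec:examples}

\emph{The admissible number of cells.} In (P2), the exponent equals $1/2$ exactly when $K\le n^{1-1/(2\gamma_*)}$. One has $M(3/4)=\max_{t>0}(t-t^3)/(1+t^4)=8^{-1/2}$, which gives the middle column below.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
$\sigma_0$ & $\ge1/2$ & $1/9$ & $\to0$\\
\hline
$\gamma_*$ & $1$ & $3/4$ & $\to1/2$\\
critical value of $\log K/\log n$ & $1/2$ & $1/3$ & $\to0$\\
\hline
\end{tabular}
\end{center}

\medskip
\emph{Partly interval-censored data.} Suppose that the circle or the line is cut at a random number of points, independently of $X$, and that $X$ is seen exactly in some of the pieces. Corollary~\ref{cor:eff} applies to Turnbull's estimator if (A) holds and the number of cuts has a finite mean. The cuts may be arbitrarily close to each other, and all laws may have atoms.

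\medskip
\emph{Non-monotone missing data.} Let $X$ be a categorical vector whose coordinates are missing at random. Suppose that a complete record has conditional probability at least $\sigma_0$, and that at most $K=n^{1-a}$ incomplete records are possible. Each incomplete record is a subset of the sample space. Theorem~\ref{thm:upper} with (S1) therefore gives the exponent $\min(1/2,a\gamma_*)$ for the probability of any event. Remark~\ref{rem:mar} shows that it cannot be improved over this class of models.

\section{Proofs}\label{sec:proofs}

\subsection{Notation}

We write $x\lesssim y$ for $x\le Cy$. In Section~\ref{sec:prooflower}, constants may depend on the fixed parameters of the construction, but never on $n$ or $N$. In Sections~\ref{sec:lik} and \ref{sec:conc} and in the proof of Theorem~\ref{thm:upper}, they depend only on $\sigma_0$ and $V$. For finite positive measures, $d_H^2(\mu,\mu')=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$.

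\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

The uncensored model $G=0$ gives $\mathcal R_n\gtrsim n^{-1/2}$. Since $\gamma_*>1/2$, it remains to prove $\mathcal R_n\ge n^{-a\gamma_*-o(1)}$ for $a<1$.

Fix any $\gamma>\gamma_*$, possibly larger than $1$. By \eqref{eq:M} and \eqref{eq:gamma}, there is a rational $\theta=r'/r\in(0,1/2)$ such that $b:=b(\gamma,\theta)>b_0$. Put
\[
g=\frac1{1+b^2}<1-\sigma_0,\qquad q_0=\frac{1-g-\sigma_0}2,\qquad \omega=\frac\theta{1-\theta},\qquad \Lambda=\omega^{-\gamma}>1 .
\]
The definition of $b$ reads
\begin{equation}\label{eq:char}
\theta\Lambda^2=(1-\theta)+b\Lambda .
\end{equation}

\medskip\noindent 1/ \emph{A chain of overlapping cells.}
Let $N\ge2$. Cut the circle into arcs $A_0=A,A_1,\dots,A_{N-1}$, $D$, $D'$ and $O$. Cut each $A_j$ into $r$ equal pieces. For $s\in\{1,\dots,r\}$, let $A_j^s$ be the union of $r'$ cyclically consecutive pieces of $A_j$, starting from the $s$-th. Define
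\[
c_j^s=A_j^s\cup(A_{j+1}\setminus A_{j+1}^s)\quad(0\le j<N-1),\qquad c_{N-1}^s=A_{N-1}^s\cup D .
\]
For fixed $s$ these sets are disjoint, and each is a union of at most four arcs. The mechanism draws $s$ uniformly, and then makes each $c_j^s$ a cell, independently, with probability $g_j=g(1+y_j)$.

The law $F$ is uniform on each of the arcs $A_j$, $D$ and $O$, with
\[
F(A_j)=f_0\,\omega^{2j}(1+x_j),\qquad F(D)=\delta(1+x_N),\qquad \delta=(1-\theta)f_0\,\omega^{2N}.
\]
For the moment $F(D')=0$. The arc $O$ is never censored and receives the remaining mass. The constant $f_0>0$ is small enough that $F(O)\ge1/2$ in everything that follows.

Hypothesis $0$ takes all $x_j$ and $y_j$ equal to zero. For hypothesis $1$, we choose them so that the probabilities of an exact observation in $A_j$, and of reporting $c_j^s$, are the same as under hypothesis $0$. We have $\sigma=1-\theta g_0$ on $A_0$ and $\sigma=1-\theta g_j-(1-\theta)g_{j-1}$ on $A_j$ for $j\ge1$. Also
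\[
\tau(c_j^s)=f_0\,\omega^{2j+1}\big(1+(1-\theta)x_j+\theta x_{j+1}\big).
\]
Since $(1-g)/g=b^2$, the required equations are
\begin{align*}
\theta y_0&=\frac{1-\theta g}{g}\,\frac{x_0}{1+x_0},\\
\theta x_{j+1}+(1-\theta)x_j&=-\frac{y_j}{1+y_j}&&(0\le j<N),\\
\theta y_j+(1-\theta)y_{j-1}&=b^2\frac{x_j}{1+x_j}&&(1\le j<N).
\end{align*}
They determine $y_0,x_1,y_1,\dots,x_N$ successively from $x_0$. We take $x_0=\eta\Lambda^{-2N}$, with $\eta>0$ small.

Put $z_{2j}=|x_j|$ and $z_{2j+1}=|y_j|/b$. As long as the terms already defined satisfy $|x_j|,|y_j|\le1/2$, there is a constant $C_0\ge1$ with
\[
z_1\le C_0z_0,\qquad \theta z_{i+1}\le(1+C_0z_i)\big((1-\theta)z_{i-1}+bz_i\big).
\]
By \eqref{eq:char}, the numbers $w_i=\max_{l\le i}z_l\Lambda^{-l}$ satisfy $w_1\le C_0z_0$ and $w_{i+1}\le(1+C_0w_i\Lambda^i)w_i$. Choose $\eta$ so small that $\prod_{l\ge0}(1+2C_0^2\eta\Lambda^{-l})\le2$ and $2C_0(1+b)\eta\le1/2$. Induction gives $w_i\le2C_0z_0$ for all $i\le2N$. Hence, uniformly in $N$,
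\begin{equation}\label{eq:small}
\max_j|x_j|+\max_j|y_j|\lesssim\eta .
\end{equation}
After decreasing $\eta$ we have $|g_j-g|\le q_0$ for all $j$, so (A) holds. The values of $F(A)$ under the two hypotheses differ by
\begin{equation}\label{eq:gap}
f_0x_0=f_0\,\eta\,\omega^{2N\gamma}\ge f_0\,\eta\,\delta^\gamma .
\end{equation}

\medskip\noindent 2/ \emph{Problem} (P3).
The two laws $P^0$ and $P^1$ of $Z$ agree except for exact observations in $D$ and in $O$. Both are probability measures, so $\|P^0-P^1\|_{\rm TV}\le2\delta$. Given a small $\varepsilon$, choose the least $N$ with $2\delta\le\varepsilon$. Then $\delta\asymp\varepsilon$, and \eqref{eq:gap} gives the lower bound in \eqref{eq:modulus} on letting $\gamma\downarrow\gamma_*$.

The measure $(1-\varepsilon)\max(P^0,P^1)$ has mass at most $1$. Hence one law can be written both as $(1-\varepsilon)P^0+\varepsilon\Xi^0$ and as $(1-\varepsilon)P^1+\varepsilon\Xi^1$. For $\varepsilon=n^{-a}$ we have $G(\Cc)\le N\lesssim\log n$, and so $\mathcal R_n\gtrsim n^{-a\gamma}$ in (P3).

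\medskip\noindent 3/ \emph{Small cells at the end of the chain.}
For (P1) and (P2), the discrepancy on $D$ has to be hidden within the model. Fix $\iota\in(0,1)$. Put $m=\lfloor n^{1-a}/2\rfloor$, and choose $N$ so that $\delta\asymp n^{-a-\iota}$. Set
\[
\zeta=\frac{\sigma_0\delta}{4m}\asymp n^{-1-\iota}.
\]
Cut $D$ into arcs $D_0,\dots,D_m$ and $D'$ into arcs $D_1',\dots,D_m'$. Write $u=g_{N-1}$, so that $u=g$ under hypothesis $0$. For $q\in[0,q_0]$, let $v=v(u,q)$ be the solution in $[0,1-u)$ of
\[
q=\frac v{1-u-v}+\frac v{1-v},\qquad\text{and put}\qquad \Phi_u(q)=\frac1{1-u-v}.
\]
We have $v\le q_0$, hence $1-u-v\ge\sigma_0$. The function $\Phi_u(q)$ is jointly continuous.

Given $q_1,\dots,q_m\in[0,q_0]$, let $v_i=v(u,q_i)$. We extend the mechanism as follows: when $c_{N-1}^s$ is not a cell, each $D_i\cup D_i'$ with $i\ge1$ is made a cell with probability $v_i/(1-u)$. We redefine $F$ on $D\cup D'$ to be uniform on each small arc, with
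\[
F(D_i)=\zeta\,\Phi_u(q_i),\qquad F(D_i')=\frac\zeta{1-v_i},\qquad F(D_0)=\delta(1+x_N)-\sum_{i=1}^mF(D_i)\ge\frac\delta4 .
\]
The arc $O$ again takes the remaining mass. Assumption (A) holds. The mass $F(D)$ is unchanged, so the equations of step 1 remain valid. For $i\ge1$, an exact observation falls in $D_i$ with probability $\zeta$, and likewise for $D_i'$. The set $D_i\cup D_i'$ is reported with probability $\zeta q_i$.

For large $n$ these models belong to both problems. Indeed $G(\Cc)\le N+m\le n^{1-a}$, which is (P2). The masses of the sets $c_j^s$ decrease geometrically, so these sets contribute at most $C\min(t,f_0)\le Cf_0^{1-a}t^a$ to the probability in (P1), with $C$ depending only on $\theta$. This is at most $Lt^a/2$ if $f_0$ is small. The sets $D_i\cup D_i'$ have mass at least $\zeta$, and together they are reported with probability at most $\delta=o(\zeta^a)$.

\medskip\noindent 4/ \emph{Two priors with matching moments.}
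The function $\Phi_g$ is not a polynomial. Its inverse is
\[
\Phi\longmapsto(1-g)\Phi-2+\frac{\Phi}{g\Phi+1},
\]
a rational function with a finite pole, and no polynomial composed with it can be the identity.

Fix an integer $\nu\ge1/\iota$ and let $\pi_0$ be uniform on $[0,q_0]$. Let $\varrho$ be $\Phi_g$ minus its projection in $\mathbb L^2(\pi_0)$ on the polynomials of degree at most $\nu$. Then $\varrho$ is bounded and $\pi_0(\varrho\Phi_g)=\pi_0\varrho^2>0$. For small $|t|$, the measure $\pi_1=(1+t\varrho)\pi_0$ is a probability with the same first $\nu$ moments as $\pi_0$. With $u$ and $x_N$ taken from hypothesis $1$, choose $t$ to solve the linear equation
\begin{equation}\label{eq:match}
(1-u)\Big(1+x_N-\frac{\sigma_0}4\pi_1\Phi_u\Big)=(1-g)\Big(1-\frac{\sigma_0}4\pi_0\Phi_g\Big).
\end{equation}
By \eqref{eq:small} and continuity, the solution exists for small $\eta$ and tends to $0$ with $\eta$, uniformly in $N$. We now fix $\eta$ so that $\pi_1$ is a probability. Under hypothesis $e\in\{0,1\}$, draw the $q_i$ independently from $\pi_e$.

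\medskip\noindent 5/ \emph{The two mixtures are indistinguishable.}
Take a sample whose size is Poisson with mean $2n$. The counts in the various arcs and reported sets are sufficient. Given the $q_i$, they are independent Poisson variables.

Let $p_D$ and $p_O$ be the probabilities of an exact observation in $D_0$ and in $O$. By \eqref{eq:match}, $p_D$ has the same prior mean under both hypotheses. So does $p_O$, because all probabilities sum to one and the $q_i$ have the same mean. Both $p_D$ and $p_O$ are bounded below by a multiple of $\delta$ and have prior variance $O(\delta^2/m)$. The total variation distance between Poisson laws with means $\lambda$ and $\lambda'$ is at most $|\sqrt\lambda-\sqrt{\lambda'}|$. Replacing $p_D$ and $p_O$ by their prior means therefore changes each mixture by $O(\sqrt{n\delta/m})=o(1)$.

After this replacement, the two mixtures differ only through the $m$ counts of the sets $D_i\cup D_i'$. These are independent mixed Poisson variables with means $2n\zeta q_i$. Expand their probabilities in powers of $2n\zeta q_i$. The terms of degree at most $\nu$ agree under the two priors, so the total variation distance is
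\[
O\big(m(n\zeta)^{\nu+1}\big)=O\big(n^{1-a-\iota(\nu+1)}\big)=o(1).
\]
The Poisson sample contains $n$ observations with probability tending to one. Hence the two mixtures for a sample of size $n$ are also at distance $o(1)$.

The value $F(A)$ is constant under each prior. The method of two fuzzy hypotheses (Tsybakov (2009), Theorem 2.15) and \eqref{eq:gap} give $\mathcal R_n\gtrsim n^{-(a+\iota)\gamma}$. Letting $\iota\downarrow0$ and $\gamma\downarrow\gamma_*$ ends the proof. \qed

\begin{remark}\label{rem:mar}
The construction can be read as a missing data model with $r+2$ categorical variables. Let $Y_0$ label the elementary arc that contains $X$. For $1\le s\le r$, let $Y_s=j$ if $X\in c_j^s$. Let $Y_{r+1}=i$ if $X\in D_i\cup D_i'$ with $i\ge1$. When there is no such index, use a label $*$, with $g_*=v_*=0$. Report $Y_s$ alone with probability $g_{Y_s}/r$, report $Y_{r+1}$ alone with probability $v_{Y_{r+1}}$, and otherwise report the whole vector. The data are missing at random, a complete record has probability at least $1-g-2q_0=\sigma_0$, and there are $rN+m\le n^{1-a}$ incomplete records. These data are a function of the circular data, so the lower bound applies to them.
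\end{remark}

\subsection{Proof of Lemma~\ref{lem:Lp}}\label{sec:proofLp}

Write $[x]=|x|^{p-2}x$. By homogeneity and \eqref{eq:M}, for all real $x$ and $y$,
\begin{equation}\label{eq:two}
\big|y[x]-x[y]\big|=\big||y||x|^{p-1}-|x||y|^{p-1}\big|\le M(\gamma)\big(|x|^p+|y|^p\big).
\end{equation}
Let $J(\mathrm dx,\mathrm dc)=\one_{\{x\in c\}}F(\mathrm dx)G(\mathrm dc)$. Its first marginal is $(1-\sigma)F$. For $h\in\mathbb L^p(F)$, put $y=k_h/b_0$. Since $k_h$ is the conditional mean of $h$ given $c$ under $J$, we have $\int(b_0y-h)[y]\dd J=0$. Adding $b_0$ times this integral and using \eqref{eq:two}, we get
\begin{align*}
F([h]\,\I h)&=F(\sigma|h|^p)+b_0^2\int|y|^p\dd J+b_0\int\big(y[h]-h[y]\big)\dd J\\
&\ge F(\sigma|h|^p)-b_0M(\gamma)F\big((1-\sigma)|h|^p\big)+b_0\big(b_0-M(\gamma)\big)\int|y|^p\dd J .
\end{align*}
By convexity, $M(\gamma)\le b_0(2\gamma-1)/(2\gamma_*-1)$. So the last term is nonnegative, and $1-M(\gamma)/b_0\ge2(\gamma_*-\gamma)$. Assumption (A) gives $1-\sigma\le\sigma/b_0^2$. Hence
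\[
F([h]\,\I h)\ge2\sigma_0(\gamma_*-\gamma)\|h\|_p^p,
\]
and H\"older's inequality yields $\|h\|_p\le B_\gamma\|\I h\|_p$.

For $t\in[0,1]$, the operator $(1-t)\mathrm{Id}+t\I$ is the information operator of the mechanism $tG$, which also satisfies (A). The same bound thus holds along this path. The path starts at the identity, so the method of continuity shows that $\I$ is onto. \qed

\subsection{Lemmas on the likelihood}\label{sec:lik}

Fix $\phi$ with $|\phi|\le1$, and let $\tilde P_n$ be the empirical measure of all $n+n'$ data. In view of Wilks' theorem, we treat a slightly tilted problem. For $|\lambda|\le\min(\sigma_0/4,\sqrt\ell)$, put $w=1-\lambda\phi$. Let $\hat F_\lambda$ be any maximizer of
\begin{equation}\label{eq:tilt}
\int\log H(z)\,\tilde P_n(\mathrm dz)-Hw
\end{equation}
over the finite positive measures $H$ on $S_n$. Scaling shows that $\hat F_\lambda w=1$. For $\lambda=0$ we therefore recover $\hat F$. Define
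\[
\hat\tau(c)=\hat F_\lambda(c),\qquad \hat G=\frac{\one_{\Cc}}{\hat\tau}\tilde P_n,\qquad \hat\sigma(x)=w(x)-\hat G(c\ni x).
\]
On $\Zz$, let $\hat\mu=\hat F_\lambda+\hat G$, and let $\hat s$ equal $\hat\sigma$ on $\X$ and $\hat\tau$ on $\Cc$.

\begin{lemma}\label{lem:kkt}
We have $\hat\sigma\ge0$ on $S_n$ and $\hat s\hat\mu=\tilde P_n$.
\end{lemma}

\begin{proof}
For $x\in S_n$, the derivative of \eqref{eq:tilt} in the direction $\delta_x$ is $\tilde P_n(\{x\})/\hat F_\lambda(\{x\})-\hat\sigma(x)$, where the ratio is zero unless $x$ is an uncensored value. This derivative is nonpositive. Its integral against $\hat F_\lambda$ is $1-\hat F_\lambda w=0$, so it vanishes $\hat F_\lambda$-almost everywhere. This proves both claims on $\X$. On $\Cc$, the identity is the definition of $\hat G$.
\end{proof}

We compare $\hat\mu$ with a measure built from the true weights. Call $c$ \emph{large} if $\tau(c)\ge\kappa\ell$, where $\kappa\ge1$ will be chosen depending on $\sigma_0$ and $V$. Put
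\[
F_n=\frac{\one_{\X}}\sigma P_n,\qquad G_n=\frac{\one_{\{\text{large}\}}}\tau P_n,\qquad
\sigma_n(x)=w(x)-G_n(c\ni x),\qquad \tau_n(c)=F_n(c).
\]
Let $\mu_n=F_n+G_n$, let $s_n$ equal $\sigma_n$ on $\X$ and $\tau_n$ on $\Cc$, and let $Q_n=s_n\mu_n$.

\begin{lemma}\label{lem:hell}
Suppose that $\sigma_n\ge0$ on $S_n$, and put $d=d_H(\tilde P_n,Q_n)$. For every function $g$ bounded by $T$ on $S_n\sqcup\Cc$,
\[
\Big|\int g(\hat s-s_n)\dd(\hat\mu-\mu_n)\Big|\le2Td^2,\qquad
\Big|\int g\,s_n\dd(\hat\mu-\mu_n)\Big|\le4d\sqrt{Q_ng^2}+4Td^2 .
\]
\end{lemma}

\begin{proof}
Let $p_1,p_2,v_1,v_2$ be the densities of the positive measures $\hat s\hat\mu$, $s_n\mu_n$, $s_n\hat\mu$ and $\hat s\mu_n$ with respect to $\hat\mu+\mu_n$. Then $p_1p_2=v_1v_2$. So the density of $(\hat s-s_n)(\hat\mu-\mu_n)$ is
\[
p_1+p_2-v_1-v_2=(\sqrt{p_1}-\sqrt{p_2})^2-(\sqrt{v_1}-\sqrt{v_2})^2 .
\]
Its integral over $\Cc$ is $\iint\one_{\{x\in c\}}\dd(\hat F_\lambda-F_n)\dd(\hat G-G_n)$, and its integral over $\X$ is the opposite. Both squares therefore have integral $d^2$, which gives the first inequality.

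The number $(p_1p_2)^{1/4}=(v_1v_2)^{1/4}$ lies between $\sqrt{p_1}$ and $\sqrt{p_2}$, and also between $\sqrt{v_1}$ and $\sqrt{v_2}$. Hence
\[
|\sqrt{v_1}-\sqrt{p_2}|\le|\sqrt{v_1}-\sqrt{v_2}|+|\sqrt{p_1}-\sqrt{p_2}|,
\]
and $d_H(s_n\hat\mu,Q_n)\le2d$. Write $v_1-p_2=2\sqrt{p_2}(\sqrt{v_1}-\sqrt{p_2})+(\sqrt{v_1}-\sqrt{p_2})^2$ and apply the Cauchy--Schwarz inequality to obtain the second bound.
\end{proof}

\subsection{A concentration lemma}\label{sec:conc}

We use two published inequalities. The first is Bernstein's inequality in a separable Hilbert space (Pinelis (1994)). For a bounded function $g$ with values in such a space, with probability at least $1-2n^{-4}$,
\begin{equation}\label{eq:bern}
\|(P_n-P)g\|\lesssim\sqrt{\ell\,P\|g\|^2}+\ell\sup\|g\| .
\end{equation}
The second is due to Li, Long \& Srinivasan (2001). Consider a suitably measurable class of $[0,1]$-valued functions with pseudo-dimension $V'$, and let $\alpha,t,\rho\in(0,1)$. If $n\ge C\alpha^{-2}t^{-1}(V'\log(e/t)+\log(1/\rho))$, then with probability at least $1-\rho$, every $g$ in the class satisfies
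\begin{equation}\label{eq:lls}
|P_ng-Pg|\le\alpha(P_ng+Pg+t).
\end{equation}

Fix a deterministic function $h$ with $|h|\le T$, where $T\ge1$. Write $k=k_h$ and $k_n(c)=F_n(h\one_c)/\tau_n(c)$, with $0/0=0$. For bounded $v$ on $\Cc$, put
\[
U_v(x)=\int_{c\ni x}v\dd(G_n-G),\qquad\text{and let}\qquad U=U_k-hU_1 .
\]

\begin{lemma}\label{lem:conc}
If $\kappa$ is large enough, then with probability at least $1-Cn^{-2}$:
\begin{enumerate}
\item $G_n(c\ni x)\le1-\sigma_0/2$ for every $x\in S_n$.
\item $P_n\big(\one_{\Cc}\min(1,\ell/\tau)\big)\lesssim\epsilon_n$, and at every large set among $Z_1,\dots,Z_n$,
\[
|\tau_n/\tau-1|\le\min\big(1/2,\,C\sqrt{\ell/\tau}\big),\qquad |k_n-k|\lesssim T\sqrt{\ell/\tau}.
\]
\item $F_nU_1^2\lesssim\epsilon_n$, \ $F_nU^2\lesssim T^2\epsilon_n$ \ and \ $|F_nU|\lesssim T\epsilon_n$.
\item $F_n(\phi-\I h)^2\lesssim\|\phi-\I h\|_2^2+T^2\ell$ \ and \ $|(F_n-F)(\phi h)|\lesssim T\sqrt\ell$.
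\end{enumerate}
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $n$ is large.

(1) For fixed $x$, the variable $G_n(c\ni x)$ is a sum of independent terms in $[0,1/(\kappa\log n)]$, and its mean is at most $1-\sigma_0$. For large $\kappa$, it exceeds $1-3\sigma_0/4$ with probability at most $n^{-4}$. Under (S1), we may assume $n'\le n$, which is the only case used below. Each point of $S_n$ is determined by one datum. Condition on that datum, whose own contribution is at most $\sigma_0/4$, and take a union bound.

Under (S2), apply \eqref{eq:lls} with $t=\kappa\ell$, $\alpha=\sigma_0/8$ and $\rho=n^{-2}$ to the functions
\[
c\longmapsto\frac t{\tau(c)}\one_{\{x\in c,\ c\text{ large}\}},\qquad x\in\X,
\]
extended by zero on $\X$. They are jointly measurable in $(x,c)$. Their pseudo-dimension is at most the dual dimension of $\Cc$, which is less than $2^{V+1}$. We obtain $G_n(c\ni x)\le(1-\sigma_0+2\alpha)/(1-\alpha)\le1-\sigma_0/2$.

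(2) The first claim follows from \eqref{eq:bern}. Next, condition on $Z_j=c$ and apply \eqref{eq:bern} to the other observations, with the functions $\one_c/\sigma$ and $(h-k(c))\one_c/\sigma$ on $\X$. Their means are $\tau(c)$ and $0$. Since $\tau(c)\ge\ell$, this gives $|\tau_n-\tau|\lesssim\sqrt{\ell\tau}$ and $\tau_n|k_n-k|\lesssim T\sqrt{\ell\tau}$, with constants that do not depend on $\kappa$. Take $\kappa$ large, and take a union bound over $j$.

(3) Let $|v|\le1$. The part of $U_v$ that comes from sets which are not large is bounded by $1$. Its norm in $\mathbb L^1(F)$ is at most $\Pp(Z\in\Cc,\tau(Z)<\kappa\ell)\lesssim\epsilon_n$. The other part is a centred empirical mean of the vectors $v(c)\one_c/\tau(c)\in\mathbb L^2(F)$, for $c$ large. These vectors have norm at most $\ell^{-1/2}$ and second moment at most $\epsilon_n/\ell$. By \eqref{eq:bern}, $\|U_v\|_2^2\lesssim\epsilon_n$. Taking $v=1$ and $v=k/T$, we get
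\[
\|U_1\|_2^2\lesssim\epsilon_n,\qquad\|U\|_2^2\lesssim T^2\epsilon_n .
\]
Moreover $FU=0$, because $\int_c(k(c)-h)\dd F=0$ for every $c$.

Now condition on the censored indices and on their sets. The functions $U_1$ and $U$ become fixed, and the uncensored values are independent with law $\sigma F/F\sigma$. For a bounded $g$ that is fixed under this conditioning, the conditional mean of $F_ng$ is $Fg$ times a factor in $[0,1/\sigma_0]$. Bernstein's inequality gives, outside an event of probability $2n^{-4}$,
\[
|F_ng|\lesssim|Fg|+\sqrt{\ell\,Fg^2}+\ell\sup|g| .
\]
Let $\bar U_1$ and $\bar U$ be $U_1$ and $U$ clipped at $\pm2$ and $\pm4T$. Then $|F\bar U|=|F(\bar U-U)|\le FU^2/(4T)\lesssim T\epsilon_n$. Apply the last display to $\bar U_1^2$, $\bar U^2$ and $\bar U$. On the event (1), clipping changes nothing on $S_n$, and (3) follows.

(4) Both bounds follow from \eqref{eq:bern}, since $|\phi-\I h|\le2T$.
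\end{proof}

\subsection{Upper bound}\label{sec:proofupper}

\subsubsection{Linearization in a bounded direction}

Define the linear map
\[
\mathcal Lh=k_h\ \text{ on }\Cc,\qquad \mathcal Lh(x)=-\frac1{\sigma(x)}\int_{c\ni x}k_h\dd G\ \text{ on }\X,
\]
and put $\chi_h=\one_{\X}\,\phi/\sigma+\mathcal Lh$. We have $P\mathcal Lh=0$ and $P(\mathcal Lh)^2\lesssim\|h\|_2^2$. On $\X$, $\chi_h=h+(\phi-\I h)/\sigma$. In particular $\chi_{\I^{-1}\phi}=F\phi+\psi_\phi$.

\begin{proposition}\label{prop:lin}
Let $n'\le n$. On the event of Lemma~\ref{lem:conc}, for every admissible $\lambda$ and every maximizer $\hat F_\lambda$,
\[
\big|\hat F_\lambda\phi-P_n\chi_h-\lambda F(\phi h)\big|\lesssim T\epsilon_n+\|\phi-\I h\|_2\sqrt{\epsilon_n}.
\]
\end{proposition}

\begin{proof}
By part (1) of Lemma~\ref{lem:conc}, $\sigma_0/4\le\sigma_n\le2$ on $S_n$, so Lemma~\ref{lem:hell} applies. The density of $Q_n$ with respect to $P_n$ is $\sigma_n/\sigma$ on $\X$, is $\tau_n/\tau$ on large sets, and is zero on the other sets. Also $\sigma_n-\sigma=-\lambda\phi-U_1$, and $d_H^2(\tilde P_n,P_n)\le2n'/n$. Parts (2) and (3) give $d^2\lesssim\epsilon_n$.

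Let $\Psi$ equal $h$ on $\X$ and $k$ on $\Cc$, and put
\[
\phi_n(x)=\sigma_n(x)h(x)+\int_{c\ni x}k\dd G_n=\I h(x)-\lambda\phi(x)h(x)+U(x).
\]
Then $Q_n\Psi=F_n\phi_n$. By Lemma~\ref{lem:kkt},
\[
\tilde P_n-Q_n=s_n(\hat\mu-\mu_n)+(\hat s-s_n)\mu_n+(\hat s-s_n)(\hat\mu-\mu_n).
\]
Integrate $\Psi$. Use Fubini's theorem for the second term and Lemma~\ref{lem:hell} for the third. This gives
\[
\tilde P_n\Psi-F_n\phi_n=(\hat F_\lambda-F_n)\phi_n+(\hat G-G_n)\big(\tau_n(k-k_n)\big)+O(T\epsilon_n).
\]
Let $g=(\phi-\phi_n)/\sigma_n$ on $S_n$ and $g=k_n-k$ on $\Cc$. The last identity becomes
\begin{equation}\label{eq:exact}
\hat F_\lambda\phi=\tilde P_n\Psi+F_n(\phi-\phi_n)+\int g\,s_n\dd(\hat\mu-\mu_n)+O(T\epsilon_n).
\end{equation}
We have $|g|\lesssim T$, and parts (2)--(4) give $Q_ng^2\lesssim\|\phi-\I h\|_2^2+T^2\epsilon_n$. By Lemma~\ref{lem:hell}, the integral in \eqref{eq:exact} obeys the announced bound. Finally $|(\tilde P_n-P_n)\Psi|\le2Tn'/n$, and
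\[
P_n\Psi+F_n(\phi-\phi_n)=P_n\chi_h+\lambda F_n(\phi h)-F_nU=P_n\chi_h+\lambda F(\phi h)+O(T\epsilon_n)
\]
by parts (3) and (4).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Since $F(h\,\I h)\ge\sigma_0\|h\|_2^2$, we have $P\psi_\phi^2\le1/\sigma_0$. The theorem is thus trivial if $\epsilon_n>1$. Assume that $\epsilon_n\le1$, so that $n'\le n$.

Let $h^*=\I^{-1}\phi$ and $p=1/(1-\gamma)$. Lemma~\ref{lem:Lp} gives $\|h^*\|_p\le B_\gamma$. Let $h$ be $h^*$ clipped at $\pm T$, where $T=B_\gamma\epsilon_n^{-1/p}\ge1$. Then
\[
\|\phi-\I h\|_2\le\|h^*-h\|_2\le B_\gamma^{p/2}T^{1-p/2}=B_\gamma\epsilon_n^{\gamma-1/2}.
\]
By Proposition~\ref{prop:lin}, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:hp}
\big|\hat F_\lambda\phi-P_n\chi_h-\lambda F(\phi h)\big|\lesssim B_\gamma\epsilon_n^\gamma .
\end{equation}
Take $\lambda=0$. On the complementary event the left side is $O(T)$, which contributes $O(T/n)=O(B_\gamma\epsilon_n^\gamma)$ to its root mean square. Lastly,
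\[
\E\big(P_n\chi_h-P_n\chi_{h^*}\big)^2\lesssim\|h-h^*\|_2^2/n\le B_\gamma^2\epsilon_n^{2\gamma},
\]
and $P_n\chi_{h^*}=F\phi+P_n\psi_\phi$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:upper} gives $\E|\hat F(A)-F(A)|\lesssim n^{-1/2}+B_\gamma\epsilon_n^\gamma$ for every $\gamma\in[1/2,\gamma_*)$. In (P1),
\[
\epsilon_n\le\ell+\int_0^1\min\big(1,L(\ell/t)^a\big)\dd t=O(\ell^a\log n).
\]
In (P2), $\epsilon_n\le\ell(1+G(\Cc))\le2n^{-a}\log n$. In (P3), condition on the indices and values of the outliers. Their number exceeds $n/2$ with exponentially small probability, and its mean is $n^{1-a}$. Jensen's inequality then bounds the risk by $O(n^{-1/2}+(n^{-a}\log^3n)^\gamma)$. Letting $\gamma\uparrow\gamma_*$ matches Theorem~\ref{thm:lower} in all three problems.

The lower bound in \eqref{eq:modulus} was obtained in step 2 of Section~\ref{sec:prooflower}. For the upper bound, suppose that $\|P-P'\|_{\rm TV}\le\varepsilon\le1/4$. As in that step, one law is an $\varepsilon$-contamination of both $P$ and $P'$. Compute $\hat F$ from a sample of this law, and let the sample size tend to infinity. Reported sets have positive mass almost surely, so by dominated convergence $\epsilon_n\to\varepsilon/(1-\varepsilon)$ in both representations. For every measurable set $E$, Theorem~\ref{thm:upper} bounds the limits superior of $\E|\hat F(E)-F(E)|$ and $\E|\hat F(E)-F'(E)|$ by $CB_\gamma\varepsilon^\gamma$. The triangle inequality concludes. \qed

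\subsection{Proof of Corollary~\ref{cor:eff}}\label{sec:proofcor}

If $G(\Cc)<\infty$, then $\Pp(Z\in\Cc,\tau(Z)\le t)\le tG(\Cc)$, and we may take $a=1$. In general, fix $\gamma<\gamma_*$ with $a\gamma>1/2$. Then $\epsilon_n^\gamma=o(n^{-1/2})$, and (1) follows from Theorem~\ref{thm:upper}. The trigonometric basis is uniformly bounded, so the same theorem gives $\E(\hat F\varphi_j-F\varphi_j)^2\le C/n$ for all $j$. Parseval's identity gives (4).

\medskip\noindent\emph{Proof of} (2).
Let $\mathcal F$ be the class of indicators of open or closed initial segments. For $\phi\in\mathcal F$, let $h_\phi^*=\I^{-1}\phi$, and let $h_\phi$ be its clipped version from the proof of Theorem~\ref{thm:upper}. H\"older's inequality gives $|\mathcal Lh|\le\|h\|_p\,e$, where
\[
e=\tau^{-1/p}\ \text{ on }\Cc,\qquad e(x)=\frac1{\sigma(x)}\int_{c\ni x}\tau^{-1/p}\dd G\ \text{ on }\X .
\]
Since $2/p=2(1-\gamma)\le1/(2\gamma)<a$, condition (P1) and Jensen's inequality show that $Pe^2<\infty$. By Lemma~\ref{lem:Lp},
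\[
\|h^*_\phi-h^*_{\phi'}\|_p\le B_\gamma|F\phi-F\phi'|^{1/p}\qquad(\phi,\phi'\in\mathcal F),
\]
and the same bound holds after clipping. So the classes $\{\mathcal Lh_\phi^*\}$ and $\{\mathcal L(h_\phi^*-h_\phi)\}$ have polynomial bracketing numbers in $\mathbb L^2(P)$, uniformly in $n$. The monotone class $\{\one_{\X}\phi/\sigma\}$ does too. In particular $\{\psi_\phi:\phi\in\mathcal F\}$ is a Donsker class.

Lemma~\ref{lem:Lp} also holds for an exponent larger than $p$, so $\sup_\phi\|h_\phi^*-h_\phi\|_p\to0$. The class $\{\mathcal L(h_\phi^*-h_\phi)\}$ therefore has envelope $o(1)e$. The bracketing maximal inequality (van der Vaart (1998), Corollary 19.35) gives
\[
\sup_{\phi\in\mathcal F}\sqrt n\,\big|P_n\mathcal L(h_\phi^*-h_\phi)\big|=o_{\Pp}(1).
\]
Choose $O(n)$ elements of $\mathcal F$ that bracket all the others to within $1/n$ in $\mathbb L^1(F)$. A union bound in \eqref{eq:hp} shows that the expansion (1) is uniform over these elements. Monotonicity of $\hat F$ and $F$, and asymptotic equicontinuity of $\phi\mapsto\sqrt nP_n\psi_\phi$, extend it to all of $\mathcal F$.

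\medskip\noindent\emph{Proof of} (3).
Take $\phi=\one_A-F(A)$. Put $W_n=\sqrt nP_n\psi_\phi$ and $v=P\psi_\phi^2=F(\phi\,\I^{-1}\phi)>0$. For $|u|<\sqrt n$, let $\Gamma_n(u)$ be $n$ times the maximum of \eqref{eq:tilt} with $\lambda=u/\sqrt n$. The objective depends only on the masses of the finitely many atoms generated by $A$ and the data, and its superlevel sets are compact. So the maximum is attained and $\Gamma_n$ is convex. Its subgradients at $u$ are exactly the values of $\sqrt n\,\hat F_\lambda\phi$ over all maximizers.

By \eqref{eq:hp}, these subgradients equal $W_n+uv+o_{\Pp}(1)$ for each fixed $u$. By monotonicity, this holds uniformly on compact sets. Hence, with probability tending to one, $\Gamma_n$ has a minimizer $\hat u=-W_n/v+o_{\Pp}(1)$, and
\[
2\big(\Gamma_n(0)-\Gamma_n(\hat u)\big)=W_n^2/v+o_{\Pp}(1).
\]
At $\hat u$, zero is a subgradient, so some maximizer $H$ has $H\phi=0$. Then $H(\X)=Hw=1$ and $H(A)=F(A)$, and $H$ maximizes the likelihood under this constraint. The left side of the last display is therefore the likelihood ratio statistic, and $W_n^2/v$ converges in law to $\chi_1^2$. \qed

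\section*{Bibliography}

\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.

Conanec, N., Lacour, C., \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.

Fig\`a-Talamanca, A., \& Picardello, M. A. (1983). \emph{Harmonic Analysis on Free Groups}. Marcel Dekker.

Gill, R. D., van der Laan, M. J., \& Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In \emph{Proceedings of the First Seattle Symposium in Biostatistics}, 255--294. Springer.

Gu, M. G., \& Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. \emph{Annals of Statistics}, 21, 611--624.

Heitjan, D. F., \& Rubin, D. B. (1991). Ignorability and coarse data. \emph{Annals of Statistics}, 19, 2244--2253.

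Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. \emph{Statistica Sinica}, 9, 501--519.

Jammalamadaka, S. R., \& Iyer, S. K. (2004). Approximate self consistency for middle-censored data. \emph{Journal of Statistical Planning and Inference}, 124, 75--86.

Jammalamadaka, S. R., \& Mangalam, V. (2003). Nonparametric estimation for middle-censored data. \emph{Journal of Nonparametric Statistics}, 15, 253--265.

Jammalamadaka, S. R., \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Statistical Methodology}, 6, 280--289.

Kaplan, E. L., \& Meier, P. (1958). Nonparametric estimation from incomplete observations. \emph{Journal of the American Statistical Association}, 53, 457--481.

Kojima, M., Mizuno, S., \& Yoshise, A. (1989). A polynomial-time algorithm for a class of linear complementarity problems. \emph{Mathematical Programming}, 44, 1--26.

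Lepski, O., Nemirovski, A., \& Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 221--253.

Li, Y., Long, P. M., \& Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 516--527.

Mart\'in, M., Mer\'i, J., \& Popov, M. (2011). On the numerical index of real $L_p(\mu)$-spaces. \emph{Israel Journal of Mathematics}, 184, 183--192.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1679--1706.

Robins, J. M., \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{Journal of the Royal Statistical Society B}, 38, 290--295.

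van der Laan, M. J. (1996). \emph{Efficient and Inefficient Estimation in Semiparametric Models}. CWI Tract 114, Amsterdam.

van der Vaart, A. W. (1994). Maximum likelihood estimation with partially censored data. \emph{Annals of Statistics}, 22, 1896--1916.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Yu, Q., Wong, G. Y. C., \& Li, L. (2001). Asymptotic properties of self-consistent estimators with mixed interval-censored data. \emph{Annals of the Institute of Statistical Mathematics}, 53, 469--486.

Zeng, Z., Balakrishnan, S., Han, Y., \& Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup

\end{document}
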